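# A Short Proof of the Intractability of Optimal Multi-Robot Path Planning on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu proved that multi-robot path planning on planar graphs is NP-complete under each of four objectives: total arrival time, makespan, total distance, and maximum distance. We give a short proof of this theorem by reduction from ordinary SAT. Our graph is a forest of stars together with one hub vertex of unbounded degree, so its planarity is immediate. The order in which the robots cross the hub encodes a truth assignment. A single instance, in which every robot starts within four edges of its goal, settles the first three objectives. A small variation settles the fourth, already for the distance bound 3. We also include a brief proof, from 3-Partition, of Yu's companion result that both time objectives remain NP-hard for two groups of interchangeable robots.

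**Index Terms.** Multi-robot path planning, planar graphs, NP-hardness, satisfiability, ordering constraints.

## I. Introduction

In this paper, we revisit the complexity of moving robots on a planar graph from given starts to given goals, optimally and without collision. Yu [1] showed that the problem is NP-complete for two measures of time and two measures of distance. We prove the same theorem, in the same model, with a much smaller construction.

**Motivation and related work.** Whether the robots can reach their goals at all is decidable in polynomial time [2], [3]. Optimal planning was known to be hard for the sliding puzzle [4] and on general graphs [5], [6] before Yu treated concurrent motion on planar graphs. His reductions start from monotone planar 3-SAT. They assign nesting levels to clauses, calibrate path lengths accordingly, and simulate one-way paths with auxiliary robots, using different gadgets for time and for distance.

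Later proofs cover some of the four objectives, often on narrower classes of graphs. Time objectives are hard on grids [7]–[9]. Makespan is hard on trees, and on planar graphs even when its bound is a constant [10]. Geft and Halperin [11] handle total distance on grids directly from 3-SAT, with a chain of variable and clause gadgets in which extra blocking robots prevent overtaking.

The closest work, and the simplest treatment of several objectives known to us, is that of Geft [12]. It proves hardness of total distance, makespan, and total time on subdivided stars, where all traffic passes through one vertex. For distinct robots, it reduces bounded-degree feedback arc set to a stack rearrangement problem, which it then translates separately for each objective. The hardness comes from counting detours, and the objectives charge for detours differently. Total time, in particular, requires three further families of robots (seal, gate, and padding agents). Maximum distance is not treated there.

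**Contributions.** We keep the single bottleneck vertex but give some robots a choice of shortest routes to it or from it. This makes it NP-hard to decide whether detours can be avoided altogether. No detour has to be counted or scheduled, and one instance with one schedule serves total time, makespan, and total distance. Maximum distance follows by adding leaves and replacing some robots by pairs. For distinct robots, the hardness proofs assume only the NP-hardness of SAT. They need no planar variant of SAT, no one-way gadgets, and no padding. Our graphs contain cycles and a vertex of high degree, so we recover the theorems of [1] but not the later refinements to grids or trees.

Several ingredients have precedents. The counting argument of Lemma 2 is that of [12, Theorems 11 and 13]. The pair of robots sharing a leaf in Section IV resembles the edge gadget of [12, Theorem 6]. Reading truth values from which literal robots move early appears in [11]. Our two-group proof is included for completeness: reducing 3-Partition to a subdivided star is due to [12], and our version adapts the argument of Warmuth and Haussler [13] for shuffles of words.

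**Organization.** Section II fixes the model. Section III treats the time objectives, including the case of two groups, and Section IV treats the distance objectives. Section V adds membership in NP and concludes.

## II. Planar Multi-Robot Path Planning: Basic and Optimal Formulations

### A. The path planning problem

An instance consists of a connected, simple, undirected planar graph $G=(V,E)$ and $N$ robots, with pairwise distinct start vertices and pairwise distinct goal vertices. Time is discrete and begins at $0$. In each step, every robot either waits or crosses one edge. Two kinds of collision are forbidden:

- a *meet collision*, in which two robots occupy one vertex at the same time;
- a *head-on collision*, in which two robots cross one edge in opposite directions in the same step.

A robot may therefore enter a vertex as another leaves it, and the robots on a fully occupied cycle may rotate. A *solution* is a collision-free motion after which every robot remains at its goal. Playing a solution backward gives a solution of the instance with starts and goals exchanged.

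### B. Optimal formulations

Let $t_i$ be the earliest time from which robot $i$ remains at its goal, and let $\mathrm{len}_i$ be the number of moves it makes. Each of the following problems takes an instance and an integer $k$, and asks whether some solution has cost at most $k$. The names follow [1].

| Problem | Objective | Cost |
|---|---|---|
| MTTPmpp | total time | $\sum_i t_i$ |
| MMPmpp | makespan | $\max_i t_i$ |
| MTDPmpp | total distance | $\sum_i \mathrm{len}_i$ |
| MMDPmpp | maximum distance | $\max_i \mathrm{len}_i$ |

**Remark.** One may also forbid a robot to leave its goal after first reaching it. Our hardness proofs hold under that rule too, because the solutions we construct obey it and our converse arguments do not use it. △

## III. Intractability of the Time-Optimal Formulations

**Theorem 1.** *MTTPmpp and MMPmpp are NP-hard.*

We first express satisfiability as a question about orders, and then realize that question with robots.

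### A. Reducing SAT to path planning: The idea

Let $\varphi$ be a CNF formula with nonempty clauses. Deciding whether such a formula is satisfiable is NP-hard [14]. The *items* of $\varphi$ are a special symbol $z$, the two literals $x,\neg x$ of each variable, and the *occurrences* $(\ell,c)$, where $\ell$ is a literal of the clause $c$.

A *test* is a pair $(A,B)$ of nonempty sets of items. A linear order of the items *passes* the test if some member of $A$ precedes some member of $B$. The tests of $\varphi$ are:

1. $(\{z\},\{x,\neg x\})$ for each variable $x$;
2. $(\{\ell\},\{(\ell,c)\})$ for each occurrence $(\ell,c)$;
3. $(\{(\ell,c):\ell\in c\},\{z\})$ for each clause $c$.

**Lemma 1.** *The formula $\varphi$ is satisfiable if and only if some order of its items passes all its tests.*

*Proof.* Given a satisfying assignment, list the true literals, then their occurrences, then $z$, then the false literals, and finally their occurrences. This order passes every test.

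Conversely, take an order that passes every test. By the tests of type 1, no two opposite literals both precede $z$. Hence some assignment makes all literals before $z$ true. By type 3, each clause $c$ has an occurrence $(\ell,c)$ before $z$. By type 2, the literal $\ell$ comes earlier still, so it satisfies $c$. ∎

Each item will be a robot, and the order will be the order in which these robots cross one vertex. A test $(A,B)$ will be one more robot. It starts behind the robots of $A$, so one of them must leave before it can. Its goal lies behind the goals of $B$, so one of those robots must arrive after it has passed.

### B. Reducing SAT to path planning: The details

The instance $I_\varphi$ consists of a *hub* vertex $h$ and the following parts (Fig. 1).

1. For each item $a$, add vertices $s_a$ and $g_a$, both adjacent to $h$. An *item robot*, also called $a$, has start $s_a$ and goal $g_a$.
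2. For each test $T=(A,B)$, add a vertex $u_T$ adjacent to every $s_a$ with $a\in A$, and a vertex $w_T$ adjacent to every $g_b$ with $b\in B$. A robot called the *checker* of $T$ has start $u_T$ and goal $w_T$.

```
level:  -2        -1          0          1         2

            .--- s_a ----.         .--- g_b ----.
     u_T ---|            |--- h ---|            |--- w_T
            '--- s_a' ---'         '--- g_b' ---'
```

*Fig. 1. The shortest routes of the checker of a test $T=(\{a,a'\},\{b,b'\})$. All robots share the hub $h$.*

Call the resulting graph $G$. By inspection of the three types, the first sets of two different tests are either disjoint or the same singleton. The same is true of the second sets. This gives the following property.

> **(★)** For each test $T=(A,B)$, the component of $G-h$ containing $u_T$ is a star. All its vertices are starts, and those adjacent to $h$ are exactly the $s_a$ with $a\in A$. The same holds for $w_T$, with goals in place of starts and with the vertices $g_b$, $b\in B$.

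Any other component of $G-h$ is a single vertex. Thus $G-h$ is a forest, which can be drawn with every vertex on the outer face. Placing $h$ in that face shows that $G$ is planar. The graph is also connected, and its size is linear in that of $\varphi$.

A *visit* of a robot is a maximal interval of time that it spends at $h$. We call a solution *single-visit* if every robot has exactly one visit. Since visits cannot overlap, such a solution orders the robots. A tight bound on either time objective forces a solution to be single-visit.

**Lemma 2.** *Consider an instance with $N$ robots and a vertex $h$ that is neither a start nor a goal and that separates all starts from all goals. Let $D$ be the sum of the distances from $h$ to the goals. A solution is single-visit if it satisfies either of the bounds*

$$\max_i t_i\le N+1,\qquad\qquad \sum_i t_i\le \frac{N(N+1)}{2}+D. \tag{1}$$

*Proof.* Let $\lambda_i$ be the last time at which robot $i$ is at $h$, and let $d_i\ge1$ be the distance from $h$ to the vertex where it ends. The $\lambda_i$ are distinct positive integers, and $t_i\ge\lambda_i+d_i$. The first bound gives $\lambda_i\le N$ for all $i$, and the second gives $\sum_i\lambda_i\le 1+\dots+N$. Either way, $\{\lambda_1,\dots,\lambda_N\}=\{1,\dots,N\}$. So $h$ is occupied only at times $1,\dots,N$, and always by a robot that is there for the last time. ∎

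The next two lemmas are the two directions of the reduction.

**Lemma 3.** *If $\varphi$ is satisfiable, then $I_\varphi$ has a solution that satisfies both bounds in (1) and in which every robot follows a shortest path.*

*Proof.* By Lemma 1, we can list the item robots in an order that passes all tests. Give each item robot $a$ the route $s_a,h,g_a$. For each test $T=(A,B)$, choose $a\in A$ preceding $b\in B$. Insert the checker of $T$ anywhere between them in the list, and give it the route $u_T,s_a,h,g_b,w_T$. All these routes are shortest paths.

Number the list $1,\dots,N$. Robot $i$ waits at its start and then runs its route without pausing, timed to be at $h$ at time $i$. No checker is first or last in the list, so all motion takes place between times $0$ and $N+1$. The arrival times sum to $(1+\dots+N)+D$.

It remains to exclude collisions. Assign levels to the vertices as in Fig. 1. Every move raises the level, so there is no head-on collision. While robot $i$ is running, its level at time $t$ is $t-i$, so two running robots never meet. The only starts or goals lying on another robot's route are the vertices $s_a$ and $g_b$ on the route of a checker. If that checker has number $i$, then it is at $s_a$ at time $i-1$, whereas $a$ is there only at times $\le i-2$. It is at $g_b$ at time $i+1$, whereas $b$ is there only at times $\ge i+2$. ∎

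**Lemma 4.** *If $I_\varphi$ has a single-visit solution, then $\varphi$ is satisfiable.*

*Proof.* Order the robots by their visits, and fix a test $T=(A,B)$. By (★), the component $K$ of $G-h$ containing $u_T$ is a star that is initially full. Consider the first step in which a robot in $K$ moves.

In this step some robot must leave $K$. Otherwise, each robot moving in $K$ would take the place of another, and the moves would form cycles. A cycle of length two is a head-on collision, and a star has no longer cycle.

A robot leaving $K$ in this step goes directly from its start to $h$, so by (★) it is some $a\in A$. The checker of $T$ has not moved before this step. Hence $a$ precedes the checker.

The same argument, applied to the reversed solution and the star containing $w_T$, shows that the checker precedes some $b\in B$. So $a$ precedes $b$. The order of the item robots therefore passes every test, and Lemma 1 applies. ∎

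*Proof of Theorem 1.* Use $I_\varphi$, with $k$ equal to the appropriate bound in (1). If $\varphi$ is satisfiable, the bound is met by Lemma 3. If the bound is met, $\varphi$ is satisfiable by Lemmas 2 and 4. ∎

**Remark.** In the *two-group* variant, each robot and each goal is red or blue, and a robot may end at any goal of its own color. Lemma 2 applies without change, because $D$ does not depend on which robot takes which goal. △

**Theorem 2.** *MTTPmpp and MMPmpp are NP-hard for two groups of robots.*

*Proof.* In 3-Partition, we are given positive integers $M$ and $y_1,\dots,y_{3m}$ with $M/4<y_j<M/2$ and $\sum_j y_j=mM$. The question is whether the $y_j$ can be split into $m$ parts, each of sum $M$. This is NP-hard even when the numbers are written in unary [14].

Attach to a vertex $h$ one *entry path* with $N=2mM$ vertices and, for each $j$, an *exit path* with $2y_j$ vertices. Each path is joined to $h$ at one end, so the graph is a tree. Fill the entry path with robots: reading outward from $h$, place $M$ red and then $M$ blue, and do this $m$ times in all. On exit path $j$, the $y_j$ vertices farthest from $h$ are red goals and the others are blue goals. Let $k$ be the appropriate bound in (1).

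Suppose that a partition exists. Send the $q$-th batch of $2M$ robots to the exit paths of the $q$-th part, filling each path from its far end. All robots start at once and advance until they arrive, so they move in single file and do not collide. The $i$-th robot is at $h$ at time $i$. If its goal is at distance $d$ from $h$, it arrives at time $i+d$. Since $d-1$ later robots enter the same path, $i+d\le N+1$. Both bounds in (1) hold.

Conversely, suppose that either bound holds. By Lemma 2, the solution is single-visit. Robots cannot pass each other on a path. Hence they cross $h$ in their initial order, and exit path $j$ receives $y_j$ red robots followed by $y_j$ blue ones. Consider the first $2qM$ robots, exactly half of which are red. From these, each exit path receives at least as many red robots as blue, and therefore equally many. So it receives either none of them or a full $2y_j$. The set $J_q$ of paths they fill thus satisfies $\sum_{j\in J_q}y_j=qM$. The sets $J_0\subseteq\dots\subseteq J_m$ are nested, and their successive differences form the required partition. ∎

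## IV. Intractability of the Distance-Optimal Formulations

Lemma 4 assumes nothing about timing, so total distance needs no new construction.

**Theorem 3.** *MTDPmpp is NP-hard.*

*Proof.* Use $I_\varphi$, and let $k$ be the sum of the robots' start-to-goal distances. If $\varphi$ is satisfiable, Lemma 3 gives a solution of cost $k$. Conversely, in a solution of cost at most $k$, every robot follows a shortest path, possibly with waits. Such a solution is single-visit, and Lemma 4 applies. ∎

Maximum distance needs one change. A checker must make four moves, and that allowance would let an item robot visit the hub twice. We therefore replace each checker by two robots that need only three moves each.

**Theorem 4.** *MMDPmpp is NP-hard, even for $k=3$.*

*Proof.* Keep $G$ and the item robots of $I_\varphi$, and remove the checkers. For each test $T$, attach a new leaf $e_T$ to $h$. Add a robot $r_T$ with start $e_T$ and goal $u_T$, and a robot $r'_T$ with start $w_T$ and goal $e_T$. The graph remains planar. It is also bipartite, as one sees by giving the new leaves level $1$, so every item robot makes an even number of moves. The routes with at most three moves are therefore exactly the following, where $T=(A,B)$:

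$$
\begin{aligned}
\text{item robot } a&:\quad s_a,\ h,\ g_a;\\
r_T&:\quad e_T,\ h,\ s_a,\ u_T &&\text{for some } a\in A;\\
r'_T&:\quad w_T,\ g_b,\ h,\ e_T &&\text{for some } b\in B.
\end{aligned}
$$

Suppose that $\varphi$ is satisfiable, and list the item robots in an order that passes all tests. For each test $T=(A,B)$, choose $a\in A$ preceding $b\in B$, and insert $r_T$ and then $r'_T$ between them. Move the robots one at a time, in list order, along the corresponding routes. When $r_T$ moves, $a$ has left $s_a$. When $r'_T$ moves, $r_T$ has left $e_T$ and $b$ has not reached $g_b$. Nothing else can obstruct a route, so this is a solution with maximum distance $3$.

Conversely, take a solution with maximum distance at most $3$. It uses the routes above, so it is single-visit. We order the robots by their visits and observe:

> If the route of a robot $\rho$ begins with $v,h$ and another robot $\sigma$ moves from $h$ to $v$, then $\rho$ precedes $\sigma$.

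Otherwise, $\rho$ is still at $v$ when $\sigma$ is about to leave $h$. In the next step $\rho$ either waits, causing a meet collision, or moves to $h$, causing a head-on collision.

Fix a test $T$, and let $s_a$ and $g_b$ be the vertices through which $r_T$ and $r'_T$ pass. The observation with $v=s_a$ shows that $a$ precedes $r_T$. With $v=e_T$, it shows that $r_T$ precedes $r'_T$. Applied to the reversed solution with $v=g_b$, it shows that $r'_T$ precedes $b$ in the original one. Thus the order of the item robots passes every test, and $\varphi$ is satisfiable by Lemma 1. ∎

## V. Conclusion and Discussion

Adding membership in NP gives the main theorem of [1].

**Theorem 5.** *MTTPmpp, MMPmpp, MTDPmpp, and MMDPmpp are NP-complete.*

*Proof.* Hardness is given by Theorems 1, 3, and 4. For membership, delete from a solution all steps in which no robot moves. This raises none of the four costs. If any one cost is at most $k$, then at most $Nk$ steps remain, and they form a certificate that can be checked step by step.

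To keep the certificate short when $k$ is written in binary, we use a result of Yu and Rus [3]. If one configuration on a connected graph can be reached from another by moves to adjacent empty vertices and rotations of fully occupied cycles, then it can be reached by $O(|V|^3)$ such operations. Each operation is a legal step in our model, and each legal step decomposes into such operations. So every solvable instance has a solution whose four costs are at most $Q(|V|)$, for a fixed polynomial $Q$. We may therefore replace $k$ by $\min\{k,Q(|V|)\}$. ∎

In these reductions, the difficulty lies entirely in choosing the order in which robots use one junction. The formula is recorded in the pairing of starts with goals, which does not have to be drawn in the plane. This is why planarity requires no extra work. In the schedule of Lemma 3, moreover, no edge is ever used in both directions. Opposing traffic, which drives the reductions of [1], is thus unnecessary for the hardness of the first three objectives, in agreement with what [11] observed for total distance.
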